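# Sharp Conditions on Batch Size and Relaxation for the IncMine Stream Miner

Claude

*Autonomous unpublished manuscript*

## Abstract

IncMine finds the σ-frequent closed itemsets in a window of W transactions by mining batches of size B at a relaxed threshold rσ. Quadrana, Bifet, and Gavaldà gave a PAC guarantee for it, with margin ε and failure probability δ, that requires (1−r)²σB ≥ 2 ln(W/(δB)). For σ, ε ≤ 1/2, we show that the batch size need not grow with W or 1/δ: the relevant logarithm is ln min{W/B, 1/ε}. When r is bounded away from 0 and rσB > 1, we locate the batch-size threshold with its exact leading constant. Above it, we determine the worst-case exponent of the false negative probability up to a constant factor. We also give a variant of IncMine that needs no condition on B or on r ≤ 1, only ε²σW ≥ 12 ln(1/δ).

**Keywords:** Data streams, itemset mining, sliding windows, PAC analysis, lower bounds

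## 1 Introduction

A stream miner that works in batches loses information twice. It ignores itemsets that are rare in the current batch, and it later discards itemsets whose recent record is poor. In the IncMine algorithm of Cheng, Ke, and Ng [2], one relaxation parameter r controls both losses. A large r means that fewer itemsets are mined in each batch, so one wants to know how large r can safely be.

The best answer we know of is Theorem 1 of Quadrana, Bifet, and Gavaldà [8]. Suppose the transactions in the window are independent and identically distributed. Then an itemset whose support is at most (1−ε)σ or at least (1+ε)σ is classified correctly with probability 1−δ, provided

$$\varepsilon\ge\sqrt{\frac{3}{\sigma W}\ln\frac{W}{\delta B}}\qquad\text{and}\qquad r\le 1-\sqrt{\frac{2}{\sigma B}\ln\frac{W}{\delta B}}. \tag{1}$$

With σ, B and r fixed, the second condition fails once the window is long enough or δ is small enough. Past that point, more data gives no guarantee at all.

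This paper finds the conditions that IncMine actually needs. We assume σ, ε ≤ 1/2 throughout, and make three contributions.

First, we prove a guarantee in which the batch size is tied to ln min{W/B, 1/ε} and not to δ. For small ε, and r not too close to 1, the two logarithms in (1) become ln(3/δ) and ln(1/ε), both with a constant arbitrarily close to 2. Transactions may be dependent and may drift, as long as the itemset stays on one side of the margin.

Second, we prove matching lower bounds, for r bounded away from 0, rσB > 1, and an itemset that becomes frequent at the start of the window. Below the batch-size threshold, the itemset is almost always missed, however long the window. Above it, the exponent of the probability of missing it is of order

$$\min\{\varepsilon^2\sigma W,\ \gamma^2\sigma B+\varepsilon\gamma^3\sigma W\},\qquad \gamma=1+\varepsilon-r .$$

Third, we show that these limits come from the way IncMine combines its counts. A variant that receives the same counts, and is told ε and δ, meets the guarantee with the second condition of (1) deleted and the first replaced by ε²σW ≥ 12 ln(1/δ). It may use r = 1.

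## 2 Background

We fix notation and then review the guarantees already available.

### 2.1 Frequent Itemsets over a Window

A transaction is a set of items. The relative support of an itemset X under a distribution D is the probability that a transaction drawn from D contains X. An itemset is *closed* in a collection of transactions if each of its proper supersets occurs in fewer of them.

A list of frequent closed itemsets stands for all subsets of its members. We therefore say that X is *reported* if it is contained in some itemset of the output. The guarantee of [8] has to be read in this way too, since a frequent itemset need not be closed.

The window consists of w = W/B ≥ 2 batches. We take σ, ε ∈ (0, 1/2], r ∈ (0,1] and δ ∈ (0,1), and write

$$\mu=\sigma B,\qquad p=(1+\varepsilon)\sigma,\qquad p_0=(1-\varepsilon)\sigma,\qquad d(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}.$$

### 2.2 Earlier Guarantees

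Sample sizes for itemset mining were studied by Toivonen [13], Chakaravarthy, Pandit, and Sabharwal [1], Riondato and Upfal [10], and Riondato and Vandin [11]. Their bounds assume exact supports in the whole sample, which IncMine does not have.

The Partition algorithm of Savasere, Omiecinski, and Navathe [12] mines each block with no relaxation, but needs a second pass. Lossy Counting, by Manku and Motwani [4], makes one pass and has a deterministic guarantee. Its pruning threshold is the permitted error, here εσ. Yu *et al.* [15] prune using Chernoff bounds and accept false negatives. Later closed itemset miners, such as CICLAD [6], maintain exact results transaction by transaction.

The analysis in [8] is the closest to ours. It bounds, by a union bound over the batches, the probability that a frequent itemset fails any pruning test. The authors also propose a sequence of thresholds computed from the other parameters. Its first threshold is positive only if σB is at least of order ln(W/(δB)), so the dependence on W and δ remains. We instead let the itemset fail tests and re-enter, and we bound the support that it loses.

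## 3 IncMine and a Variant

We describe the algorithm through its effect on a single itemset, which is all that the analysis uses. The data structures can be found in [2, 8].

### 3.1 The Counters of One Itemset

Fix X. Let $N_i$ be its support in batch i. The batch miner supplies the truncated count

$$Y_i=N_i\,\mathbf 1[N_i\ge r\mu].$$

The algorithm holds an integer counter $s_i\ge0$ for each batch in the window, either explicitly or through a closed superset of X. An itemset that is not represented has all counters zero. The pruning thresholds satisfy

$$r\le r(k)\le r+(1-r)k/w\qquad(1\le k\le w). \tag{2}$$

This includes the sequence $r(k)=r+(1-r)(k-1)/(w-1)$ used in [8]. When batch t arrives:

1. **Insertion.** The counter $s_{t-w}$ expires, and $s_t$ is created with $Y_t\le s_t\le N_t$.
2. **Pruning.** Let $k_t$ be the largest $k\in\{1,\dots,w\}$ with $s_{t-k+1}+\dots+s_t\ge r(k)\mu k$, or 0 if there is none. The newest $k_t$ counters are preserved. The others may be lowered arbitrarily.
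3. **Output.** X is reported if its counters add up to at least σW.

Our upper bounds hold for every execution of these rules. The freedom in step 1 covers both truncated counts and the exact counts used in the proof in [8]. The freedom in step 2 covers the loss of old counters when X is merged into a superset.

An execution is *standard* if $s_t$ is created equal to $Y_t$, and X is dropped (all its counters become zero) whenever $k_t=0$. This is the case when counts come only from the batch miner and only semi-frequent itemsets are kept. Our lower bounds concern standard executions.

### 3.2 Scored IncMine

IncMine treats a count below rμ as zero, although such a count is often close to rμ. The variant weighs it by the evidence that it carries.

Let $a=\lceil r\mu\rceil-1$. Let $P_0$ and $P_1$ be the laws $\mathrm{Bin}(B,p_0)$ and $\mathrm{Bin}(B,p)$, and define

$$z(n)=\ln\frac{P_1(n)}{P_0(n)}\quad(n>a),\qquad z(n)=\ln\frac{P_1(\{0,\dots,a\})}{P_0(\{0,\dots,a\})}\quad(n\le a).$$

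The ratio $P_1(n)/P_0(n)$ increases with n, so z is nondecreasing and z(0) < 0. *Scored IncMine* makes two changes.

- In step 2, the test for k becomes $z(s_{t-k+1})+\dots+z(s_t)>0$.
- In step 3, X is reported if one of these w sums is at least ln(1/δ).

This is Page's CUSUM test [7], restricted to the window. Using a missing report as evidence is the idea of censoring sensors [9].

The closed representation remains available. Suppose we insert $Y_t$ and set all unpreserved counters to zero. By induction on t, the counters of X are then at least those of any superset. It thus suffices to store the itemsets whose counter vector is nonzero and differs from that of every proper superset.

## 4 Analysis of IncMine

Number the batches of the current window 1, …, w. Call X *high* if each transaction in the window, conditionally on the whole past, contains X with probability at least (1+ε)σ. Call X *low* if this probability is always at most (1−ε)σ. Nothing is assumed about the stream before the window. The stationary model of [8] is a special case.

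The results are expressed through

$$\gamma=1+\varepsilon-r,\qquad \Lambda=B\,d(r\sigma\|p),\qquad M=\min\{w,1/\varepsilon\}.$$

Here $e^{-\Lambda}$ is the Chernoff bound on the probability that the batch miner overlooks a high itemset in one batch. By Lemma 1 in the Appendix and $\gamma\ge(1-r)(1+\varepsilon)$,

$$\max\Big\{\frac{\gamma^2}{3},\frac{(1-r)^2}{2}\Big\}\,\sigma B\ \le\ \Lambda\ \le\ 4\gamma^2\sigma B. \tag{3}$$

### 4.1 The Guarantee

**Theorem 1.** *For every η ∈ (0,1] there are c, C > 0 such that the following holds for all σ, ε ∈ (0,1/2], r ∈ (0,1], B ≥ 1, w ≥ 2, and every execution of IncMine.*

1. *If X is low, it is reported with probability at most $\exp\big(-\frac{\varepsilon^2\sigma W}{2(1-\sigma)}\big)$.*
2. *If X is high and $\Lambda\ge(1+\eta)\ln M+C$, it is missed with probability at most*

$$2\exp\Big(-\frac{(1-\eta)\,\varepsilon^2\sigma W}{(2+4\varepsilon)(1-\sigma)}\Big)+\exp\big(-c\,\Lambda\,(1+\varepsilon\gamma w)\big).$$

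The first term is essentially the sampling error of an exact miner. The second is the price of truncation and pruning. Condition (1) implies Λ ≥ ln(w/δ), so in our range of σ and ε, Theorem 1 contains the earlier result up to the values of the constants. The next corollary has the same form as (1).

**Corollary 1.** *For every η ∈ (0,1] there are $\varepsilon_0, C>0$ such that, for σ ≤ 1/2 and $\varepsilon\le\varepsilon_0$, IncMine classifies any given high or low itemset correctly with probability at least 1−δ, provided*

$$\varepsilon\ge\sqrt{\frac{2+\eta}{\sigma W}\ln\frac3\delta}\qquad\text{and}\qquad r\le1-\max\Big\{\sqrt{\frac{2+\eta}{\sigma B}\ln\frac1\varepsilon},\ C\varepsilon^{1/3}\Big\}.$$

Since δ has left the condition on r, a union bound over itemsets affects only the window. The counting argument for the next statement follows the idea of [1].

**Corollary 2.** *Let the transactions in the window be independent and identically distributed, each with at most Δ items. Assume the conditions of Corollary 1, with ln(3/δ) replaced by $\ln(2^{\Delta+3}/(\sigma\delta))$. Then, with probability at least 1−δ, all high itemsets and no low itemsets are reported.*

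The same union bound applied to (1) would make B grow linearly with Δ. Here B and r do not depend on Δ.

The gain is also visible at concrete values. Take σ = 0.1, B = 500 and r = 0.5, which are used in the experiments of [8], and let ε = 0.1. Condition (1) forces δ > w/519, so it says nothing for w ≥ 519. The explicit bound behind Theorem 1 shows that a high itemset is missed with probability at most $5e^{-w/140}$, for every w.

### 4.2 Matching Lower Bounds

**Theorem 2.** *For every η ∈ (0,1) there is C > 0 with the following property. Let σ, ε ∈ (0,1/2], η ≤ r ≤ 1, rσB > 1 and w ≥ 2. Suppose X never occurs before the window, and occurs in each transaction of the window independently with probability (1+ε)σ. Let P be the probability that a standard execution misses X.*

1. *If $\Lambda\le(1-\eta)\ln M-C$ and $\varepsilon^2\sigma W\ge1$, then $P\ge1-\eta$.*
2. *In all cases, $P\ge C^{-1}\exp\big(-\frac{(1+\eta)\varepsilon^2\sigma W}{2(1-\varepsilon^2)(1-\sigma)}\big)$.*
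3. *If Λ ≥ 1, then $P\ge\exp(-C\Lambda(1+\varepsilon\gamma w))$.*

Part 1 and Theorem 1 place the threshold at Λ = (1+o(1)) ln M as M grows. Part 2 shows that the constant in the first exponent of Theorem 1 is optimal as η, ε → 0. Part 3 shows that the second exponent has the right order, which by (3) is γ²σB + εγ³σW.

The cube has a simple cause. If X is overlooked in about γj consecutive batches ending at batch j, it is dropped, and the counts of all j batches are lost. So about εγw overlooked batches, each costing order γ²σB in the exponent, use up the whole margin.

In particular, fix σ, ε, B and r as in Theorem 2, with Λ above the threshold of Theorem 1. As δ → 0, the window that is necessary and sufficient is

$$W=\Theta\Big(\frac{\ln(1/\delta)}{\sigma}\,\max\Big\{\frac1{\varepsilon^2},\frac1{\varepsilon\gamma^3}\Big\}\Big).$$

The term $\varepsilon^{1/3}$ in Corollary 1 therefore cannot be removed.

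### 4.3 Removing the Condition on r

**Theorem 3.** *Let σ, ε ∈ (0,1/2]. For every r ∈ (0,1] and every B ≥ 1, Scored IncMine with parameters ε and δ classifies any given high or low itemset correctly with probability at least 1−δ, provided*

$$\varepsilon\ge\sqrt{\frac{12}{\sigma W}\ln\frac1\delta}.$$

For δ ≤ 1/8, this window is optimal up to a constant factor, even among algorithms that store every transaction. Indeed, the two error probabilities of any test between supports $p_0$ and p add up to at least $\frac12e^{-Wd(p_0\|p)}$ [14, Section 2.4], and $d(p_0\|p)\le16\varepsilon^2\sigma$ by Lemma 1.

The variant does give up one property of IncMine: it may report an itemset whose empirical support in the window is below σ.

All proofs are in the Appendix.

## 5 Conclusions

IncMine tolerates overlooking a frequent itemset in a fraction of the batches comparable to ε. This is why its batch size is governed by ln(1/ε) in long windows. Its pruning rule magnifies such losses, and lengthens the required window when 1−r falls below order $\varepsilon^{1/3}$. Scoring the counts removes both restrictions.

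We have not determined the exact constant in the second exponent of Theorem 1, and we do not claim that the constant 12 is optimal. The time and memory use of the variant remain to be measured.

## Appendix: Proofs

### A.1 Tools

We use three standard inequalities; see [5] for the first two.

- **Chernoff.** For u ≤ v, $\Pr[\mathrm{Bin}(n,v)\le un]\le e^{-nd(u\|v)}$. For u ≥ v, the same bound holds for $\Pr[\mathrm{Bin}(n,v)\ge un]$.
- **Bernstein.** If ξ is Bernoulli(p) and 0 < λ < 3, then $\ln\mathbb E e^{\pm\lambda(\xi-p)}\le\psi(\lambda):=\frac{p(1-p)\lambda^2}{2(1-\lambda/3)}$.
- **Ville.** A nonnegative supermartingale that starts at 1 reaches the level y with probability at most 1/y.

We also use a standard coupling. Let $\xi_j$ indicate that the j-th transaction of the window contains X, and let $\pi_j$ be its conditional mean given the past. If X is high, put $\xi'_j=\xi_j\mathbf 1[U_j\le p/\pi_j]$, where the $U_j$ are fresh independent uniform variables on [0,1]. The $\xi'_j$ are independent Bernoulli(p) variables, and $\xi'_j\le\xi_j$. If X is low, the same construction applied to $1-\xi_j$ gives independent Bernoulli($p_0$) variables $\xi'_j\ge\xi_j$.

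**Lemma 1.** *Let 0 ≤ u < p ≤ 3/4 and 0 < θ < 1. Then*

$$\frac{(p-u)^2}{2p}\le d(u\|p)\le\frac{4(p-u)^2}{p},\qquad d\big(u+\theta(p-u)\,\|\,p\big)\ge\Big(1-8\theta\ln\frac e\theta\Big)d(u\|p).$$

*Proof.* Differentiating in the second argument gives

$$d(u\|v)=\int_u^v\frac{x-u}{x(1-x)}\,dx. \tag{4}$$

Take v = p and substitute x = u + y(p−u), with y ∈ [0,1]. Then yp/4 ≤ x(1−x) ≤ p, which gives the first two bounds. In the same way,

$$d(u\|p)-d(u+\theta(p-u)\|p)=(p-u)^2\int_0^1\frac{\min\{y,\theta\}}{x(1-x)}\,dy\le\frac{4(p-u)^2}{p}\,\theta\ln\frac e\theta .$$

The lower bound on $d(u\|p)$ finishes the proof. ∎

**Lemma 2.** *Let $\xi_1,\dots,\xi_W$ be independent Bernoulli(p) variables. Let H be the maximum of $\sum_{j\in J}(p-\xi_j)$ over all intervals J, including the empty one. For x > 0,*

$$\Pr[H\ge x]\le2\exp\Big(-\frac{x^2}{2Wp(1-p)+2x/3}\Big).$$

*Proof.* Put $R_0=0$ and $R_j=(R_{j-1}+p-\xi_j)^+$, so that $H=\max_jR_j$. Since $\cosh(y^+)\le\cosh y$, Bernstein's bound shows that $e^{-j\psi(\lambda)}\cosh(\lambda R_j)$ is a supermartingale. Ville's inequality gives $\Pr[H\ge x]\le2e^{W\psi(\lambda)-\lambda x}$. Take $\lambda=x/(Wp(1-p)+x/3)$. ∎

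### A.2 An Explicit Bound

Let $N\sim\mathrm{Bin}(B,p)$, $\nu=\mathbb EN=(1+\varepsilon)\mu$, and $q_0=\Pr[N<r\mu]$.

**Proposition 1.** *Choose β ∈ (0,1) and put $r_\beta=r+\beta(1-r)$. Choose $\rho>r_\beta$ and put $\kappa=1-r_\beta/\rho$ and $q=\Pr[N<\rho\mu]$. Let ℓ, m, x > 0 satisfy*

$$x/\mu+rm\ \le\ \min\{\varepsilon w-(1+\varepsilon)\ell,\ \ \beta(1+\varepsilon-r_\beta)w\}. \tag{5}$$

*Then IncMine misses a high itemset with probability at most*

$$2\exp\Big(-\frac{x^2}{2Wp(1-p)+2x/3}\Big)+\Pr[\mathrm{Bin}(w,q_0)>m]+\sum_{j>\kappa\ell/2}\big(eq\min\{w,2/\kappa\}\big)^j. \tag{6}$$

*Proof.* The only property of insertion that we use is $s_i\ge Y_i$. It still holds if $N_i$ and $Y_i$ are computed from the smaller coupled variables $\xi'_j$. We do so, and may thus assume independent Bernoulli(p) indicators.

Call batch i *light* if $N_i<\rho\mu$. Consider three events:

- (E1) H ≤ x.
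- (E2) At most m batches have $N_i<r\mu$.
- (E3) For every integer t with ℓ < t ≤ w, at most κt/2 of the first t batches are light.

The first two terms of (6) bound the probabilities that (E1) and (E2) fail. Suppose (E3) fails at t, with j light batches among the first t. Then j > κℓ/2, and at least j of the first $n_j=\lfloor\min\{w,2j/\kappa\}\rfloor$ batches are light. For a given j, this has probability at most $(en_jq/j)^j$. Summing over j gives the third term.

It remains to prove that X is reported when all three events hold. By (E1) and (E2), every interval J of batches in the window satisfies

$$\sum_{i\in J}Y_i\ \ge\ \nu|J|-x-rm\mu. \tag{7}$$

*Step 1: the damaged counters are covered by intervals of small support.* Define

$$\tau_0=0,\qquad \tau_t=\max\{\tau_{t-1},\,t-k_t\}. \tag{8}$$

After batch t, no counter with index in $(\tau_t,t]$ has been lowered.

Call t *active* if $\tau_t>\tau_{t-1}$. For an active t, let $J_t=(\tau_{t-1},t]$ and $k=|J_t|$. Then $k_t<k\le w$, so the test for k failed at time t. The counters in $J_t$ were intact at that moment. By (2),

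$$\sum_{i\in J_t}Y_i<\big(r+(1-r)k/w\big)\mu k. \tag{9}$$

For active t, the value $\tau_{t-1}$ is at most the previous active time, or is 0 if there is none. Hence the intervals $J_t$ have union $(0,t^*]$, where $t^*$ is the last active time (0 if there is none). Also $t^*\ge\tau_w$.

*Step 2: these intervals are short.* Let $g(y)=y\,(1+\varepsilon-r-(1-r)y)$. Inequalities (7) and (9) give $x/\mu+rm>w\,g(k/w)$.

The function g is concave, with g(1) = ε and $g(\beta)=\beta(1+\varepsilon-r_\beta)$. So (5) gives $w\,g(y)\ge x/\mu+rm$ for all y ∈ [β,1]. It follows that k < βw.

*Step 3: they contain many light batches.* By Step 2, the sum in (9) is less than $r_\beta\mu k$. A batch that is not light has $Y_i=N_i\ge\rho\mu$. Therefore more than a fraction κ of the batches in each $J_t$ are light.

If $t^*>0$, take a minimal subfamily of the $J_t$ that covers $(0,t^*]$. As in the usual covering lemma on the line, each point lies in at most two of its members. So more than $\kappa t^*/2$ of the first $t^*$ batches are light. By (E3), $\tau_w\le t^*\le\ell$.

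*Step 4: enough support remains.* Apply (7) to $(\tau_w,w]$ and use (5). The final counters add up to at least

$$\nu(w-\ell)-x-rm\mu\ \ge\ \mu w=\sigma W. \qquad ∎$$

**The numerical example.** For the parameters in Section 4.1, take β = 0.2, ρ = 0.68, ℓ = 0.068w, m = 0.002w and x = 1.21w. Then (5) holds and κ = 2/17.

The Chernoff bound gives $q=\Pr[N\le33]\le0.0035$ and $q_0=\Pr[N\le24]\le6\cdot10^{-6}$. The three terms of (6) are at most $2e^{-0.014w}$, $(0.0082)^{0.002w}$ and $1.2\,(0.162)^{0.004w}$. Their sum is at most $5e^{-w/140}$.

### A.3 Proof of Theorem 1

**Part 1.** Counters never exceed true counts. By the coupling, a low itemset is therefore reported with probability at most $e^{-Wd(\sigma\|p_0)}$. On $[p_0,\sigma]$ we have x(1−x) ≤ σ(1−σ). So (4) gives $d(\sigma\|p_0)\ge\varepsilon^2\sigma/(2(1-\sigma))$.

**Part 2.** Fix β ∈ (0,1/4], depending only on η, with $16\beta\ln(e/(2\beta))\le\eta/4$. This implies $(1-2\beta)^2\ge1-\eta$. Apply Proposition 1 with

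$$\rho=r+2\beta\gamma,\qquad \ell=\beta\varepsilon w,\qquad m=\beta\varepsilon w/4,\qquad x=y\sigma W,\qquad y=\min\{(1-2\beta)\varepsilon,\ \beta\gamma/2\}.$$

Condition (5) holds because $(1+\varepsilon)\beta+\beta/4\le2\beta$, $\ \beta(1+\varepsilon-r_\beta)\ge3\beta\gamma/4$, and ε ≤ γ. Since $\rho-r_\beta\ge\beta\gamma$ and ρ ≤ 3/2, we have κ ≥ 2βγ/3. Write $E=\Lambda(1+\varepsilon\gamma w)$, and note that E ≤ 2Λw.

*The first term of (6).* As y ≤ ε and σ ≤ 1/2, this term is at most

$$2\exp\Big(-\frac{y^2\sigma W}{(2+4\varepsilon)(1-\sigma)}\Big).$$

If y = (1−2β)ε, this is at most the first term in the theorem. Otherwise, by (3), it is at most $2e^{-\beta^2\gamma^2\sigma W/16}\le2e^{-\beta^2E/128}$.

*The other two terms.* The Chernoff bound and Lemma 1 with θ = 2β give $q_0\le q\le e^{-(1-\eta/4)\Lambda}$. By hypothesis, $\ln M\le\Lambda/(1+\eta)\le(1-\eta/2)\Lambda$ and Λ ≥ C. So, for C large enough,

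$$\zeta:=\frac{4e}{\beta}\,qM\le\frac{4e}\beta e^{-\eta\Lambda/4}\le e^{-\eta\Lambda/8}\le\frac12 .$$

Let $j_1=\lfloor m\rfloor+1$. Then $w/j_1\le\min\{w,4/(\beta\varepsilon)\}\le4M/\beta$. The second term of (6) is thus at most $(ewq_0/j_1)^{j_1}\le\zeta^{j_1}$.

Let $j_2=\lfloor\kappa\ell/2\rfloor+1$. Since 2/κ ≤ 3/(βε), the third term is at most $2\zeta^{j_2}$.

Both $j_1$ and $j_2$ are at least $\max\{1,\beta^2\varepsilon\gamma w/3\}\ge\beta^2(1+\varepsilon\gamma w)/6$. Hence these two terms add up to at most $3e^{-\eta\beta^2E/48}$.

Set $c=\eta\beta^2/256$. All contributions other than the first term in the theorem total at most $5e^{-2cE}$. This is at most $e^{-cE}$ once cC ≥ ln 5. ∎

### A.4 Proofs of the Corollaries

**Corollary 1.** Apply Theorem 1 with η/8 in place of η, and put $L=\varepsilon^2\sigma W/(2+\eta)$. By (3), $\Lambda\ge(1+\eta/2)\ln(1/\varepsilon)$. For small ε, this meets the hypothesis of the theorem.

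For small ε we also have $(1-\eta/8)/(2+4\varepsilon)\ge1/(2+\eta)$, so the first term is at most $2e^{-L}$. By (3), the second term is at most $\exp(-c\varepsilon\gamma^3\sigma W/3)$. This is at most $e^{-L}$ if the constant of the corollary satisfies $C^3\ge3/c$.

A high itemset is thus missed with probability at most $3e^{-L}\le\delta$. A low itemset is reported with probability at most $e^{-L}$. ∎

**Corollary 2.** A transaction has at most $2^\Delta$ subsets, so the relative supports of all itemsets add up to at most $2^\Delta$. There are therefore at most $2^\Delta/\sigma$ high itemsets, and each is missed with probability at most $3e^{-L}$.

For $0<u\le p_0$, the derivative of $-Wd(\sigma\|u)$ with respect to ln u is $W(\sigma-u)/(1-u)\ge\varepsilon\sigma W\ge1$. So an itemset of support u is reported with probability at most

$$e^{-Wd(\sigma\|u)}\le(u/p_0)\,e^{-Wd(\sigma\|p_0)}\le(2u/\sigma)\,e^{-L}.$$

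The total failure probability is at most $5\cdot2^\Delta e^{-L}/\sigma\le\delta$. ∎

### A.5 Proof of Theorem 2

Here $c_1,c_2,C_1$ are positive constants that depend only on η.

**Lemma 3.** *Let η ≤ u ≤ 1, let n be an integer with uσn > 1, and put $L=n\,d(u\sigma\|p)$. Then*

$$\Pr[\mathrm{Bin}(n,p)<u\sigma n]\ge c_1e^{-L}/\sqrt{1+L}.$$

*Proof.* Zubkov and Serov [16] prove that, for integers 1 ≤ k < np,

$$\Pr[\mathrm{Bin}(n,p)\le k]\ge\Phi\big(-\sqrt{2n\,d(k/n\|p)}\big),$$

where Φ is the standard normal distribution function. Take $k=\lceil u\sigma n\rceil-1$, so that k ≥ 1 and k ≥ uσn/2.

The interval [k/n, uσ] has length at most 1/n. On it, $|\partial_xd(x\|p)|=\ln\frac{p(1-x)}{x(1-p)}\le\ln(12/\eta)$. Hence $n\,d(k/n\|p)\le L+\ln(12/\eta)$. Finally, for y ≥ 0, $\Phi(-\sqrt{2y})$ is at least an absolute constant times $e^{-y}/\sqrt{1+y}$. ∎

In particular,

$$q_0\ge c_1e^{-\Lambda}/\sqrt{1+\Lambda}. \tag{10}$$

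**Part 1.** Let $T_i=N_i-Y_i\in[0,\mu]$, and recall that $a=\lceil r\mu\rceil-1\ge\eta\mu/2$. Since a < Bp, the probabilities Pr[N = n] are nondecreasing on {0, …, a}. Therefore $\mathbb ET_i\ge q_0a/2\ge\eta q_0\mu/4$.

Put $R=w\,\mathbb ET_1/\mu$ and $A=\eta q_0M/4$. Then $R\ge Aw/M=A\max\{1,\varepsilon w\}$. The hypothesis gives $M\ge e^{(1+\eta)\Lambda+C}$, so $A\ge c_2e^C$ by (10). We may assume A > 2.

The sum of the $T_i$ has mean Rμ and variance at most Rμ². The sum of the $N_i$ has mean σW + εσW and variance at most 3σW/2. Chebyshev's inequality and ε²σW ≥ 1 give

$$\Pr\Big[\sum_iT_i\le\frac{R\mu}2\Big]\le\frac4A,\qquad \Pr\Big[\sum_iN_i\ge\sigma W+\frac{R\mu}2\Big]\le\frac{3}{2(A/2-1)^2}.$$

Outside these two events, $\sum_iY_i<\sigma W$ and X is missed. For C large enough, their probabilities add up to at most η.

**Part 2.** X is missed whenever $\sum_iN_i<\sigma W$. Apply Lemma 3 with n = W and u = 1. On [σ, p] we have x(1−x) ≥ (1−ε²)σ(1−σ), so (4) gives

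$$L\le\frac{\varepsilon^2\sigma W}{2(1-\varepsilon^2)(1-\sigma)}.$$

The factor $\sqrt{1+L}$ is at most $e^{\eta L}$ times a constant depending on η.

**Part 3.** Let $j=\lceil\varepsilon w\rceil+1$, which is at most w. Let $b=\min\{j,\lceil5\gamma j/r\rceil\}$. The following events involve disjoint sets of batches, and so are independent.

- (F1) $Y_i=0$ for j−b < i ≤ j. This has probability $q_0^b$.
- (F2) $N_{j-b-i+1}+\dots+N_{j-b}<\nu i+\sqrt{2j\nu}$ for all 1 ≤ i ≤ j−b. By Kolmogorov's maximal inequality, this has probability at least 1/2.
- (F3) $N_{j+1}+\dots+N_w<\sigma W$. The mean of this sum is $(w-j)\nu\le\sigma W-\mu<\sigma W-1$. A binomial median is at most the ceiling of the mean [3], so (F3) has probability at least 1/2.

We claim that (F1) and (F2) force $k_j=0$. It suffices to show that, at time j, the newest k counters add up to less than rμk for every k.

For k ≤ b, the sum is zero.

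Now let k = b+i with 1 ≤ i ≤ j−b. Then b < j, so rb ≥ 5γj. From 1 ≤ Λ ≤ 4γ²μ we get $\sqrt{2j\nu}\le\sqrt{3j\mu}\le4\gamma\mu j$. Since ν = (r+γ)μ, the sum is less than

$$r\mu i+\gamma\mu i+4\gamma\mu j\le r\mu(i+b).$$

For k > j, the additional counters are zero, because X did not occur before the window. This proves the claim.

So X is dropped at time j, and by (F3) it is missed at time w. Hence $P\ge q_0^b/4$. Inequality (10) and Λ ≥ 1 give $q_0\ge e^{-C_1\Lambda}$. Also $b\le(1+15/\eta)(1+\varepsilon\gamma w)$. The bound follows. ∎

### A.6 Proof of Theorem 3

Write $\mathbb E_0$ and $\mathbb E_1$ for expectation when N has law $P_0$ and $P_1$, respectively. The function z is the log-likelihood ratio on the partition into cells {0, …, a}, {a+1}, …, {B}. The main step is to show that merging the values 0, …, a into one cell costs only a constant factor in the exponent.

**Lemma 4.** *For σ, ε ≤ 1/2 and every integer 0 ≤ a < σB,*

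$$\mathbb E_1e^{-z(N)/2}\le e^{-\varepsilon^2\mu/8}.$$

*Proof.* The left side equals $\sum_I\sqrt{P_0(I)P_1(I)}$, summed over the cells I. The variable $Z=(N-a)^+$ is constant on each cell. By the Cauchy–Schwarz inequality, for every λ,

$$\big(\mathbb E_1e^{-z(N)/2}\big)^2\le\mathbb E_0e^{\lambda Z}\cdot\mathbb E_1e^{-\lambda Z}. \tag{11}$$

*Step 1: $\mathbb E_1Z-\mathbb E_0Z\ge\varepsilon\mu$.* If a = 0, the difference is 2εμ. So let a ≥ 1.

For N ∼ Bin(B,u), the derivative of $\mathbb EZ$ in u is

$$B\Pr[\mathrm{Bin}(B-1,u)\ge a]=B\Pr[V\le u],$$

where V is the a-th smallest of B−1 independent uniform variables on [0,1]. Its density f is proportional to $x^{a-1}(1-x)^{B-a-1}$ on (0,1), and is zero elsewhere. Its mean is v = a/B < σ ≤ 1/2.

Let h = εσ and $\phi(y)=\max\{-h,\min\{y,h\}\}$. Integrating over u ∈ [σ−h, σ+h],

$$\mathbb E_1Z-\mathbb E_0Z=B\big(h-\mathbb E\phi(V-\sigma)\big)\ge B\big(h-\mathbb E\phi(V-v)\big).$$

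It suffices to prove $\mathbb E\phi(V-v)\le0$, which we do by a single-crossing argument. For 0 < y < v,

$$\ln\frac{f(v+y)}{f(v-y)}=2\sum_{k\text{ odd}}\frac{y^k}{k}\Big[\frac{a-1}{v^k}-\frac{B-a-1}{(1-v)^k}\Big].$$

Since v < 1−v, once a bracket is nonnegative, all later brackets are too. If the first such index is $k_0$, the series divided by $y^{k_0}$ is nondecreasing in y. If there is no such index, the series is negative. For y > v we have f(v−y) = 0.

So there is $y_0\in[0,v]$ such that G(y) = f(v+y) − f(v−y) is nonpositive for $0<y<y_0$ and nonnegative for $y>y_0$. The function ω(y) = min{1, h/y}, with ω(0) = 1, is nonincreasing. Therefore

$$\mathbb E\phi(V-v)=\int_0^\infty\omega(y)\,y\,G(y)\,dy\le\omega(y_0)\int_0^\infty y\,G(y)\,dy=\omega(y_0)\,\mathbb E(V-v)=0 .$$

*Step 2: exponential moments.* Reveal the B Bernoulli(u) summands $\xi_j$ of N one at a time. Since Z is a nondecreasing 1-Lipschitz function of N, its Doob martingale has increments $\alpha_j(\xi_j-u)$, with $\alpha_j\in[0,1]$ predictable.

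We have $\ln\mathbb Ee^{y(\xi_j-u)}\le u(e^y-1-y)$, and $e^y-1-y$ increases with |y| on each half-line. So, for every real λ,

$$\ln\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le Bu(e^\lambda-1-\lambda).$$

Combine this with Step 1. For 0 < λ ≤ ε, the logarithm of the right side of (11) is at most

$$-\lambda\varepsilon\mu+2\mu\big[\cosh\lambda-1-\varepsilon(\sinh\lambda-\lambda)\big]\le-\lambda\varepsilon\mu+\lambda^2\mu .$$

The last inequality holds term by term, since $\lambda^{2k}/(2k)!\le\varepsilon\lambda^{2k-1}/(2k-1)!$ for k ≥ 2. Taking λ = ε/2 bounds (11) by $e^{-\varepsilon^2\mu/4}$. ∎

We now prove the theorem. When a counter is created, it satisfies $z(s_i)=z(N_i)$. At all later times, $z(s_i)\le z(N_i)$.

**Low itemsets.** The coupling gives independent $N'_i\ge N_i$ with law $P_0$. If X is reported, then $z(N'_{w-k+1})+\dots+z(N'_w)\ge\ln(1/\delta)$ for some k. Since $\mathbb E_0e^{z(N)}=1$, the exponentials of these sums form a martingale in k. By Ville's inequality, this event has probability at most δ.

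**High itemsets.** Let $S_t=z(N_1)+\dots+z(N_t)$, with $S_0=0$. Define $\tau_t$ by (8), using the $k_t$ of the variant.

Suppose $\tau_t>\tau_{t-1}$. At time t, the interval $(\tau_{t-1},t]$ failed the test, while $(\tau_t,t]$ either passed it or is empty. The counters of both intervals were intact, so

$$S_t-S_{\tau_{t-1}}\le0\le S_t-S_{\tau_t}.$$

Thus $S_{\tau_t}$ never increases, and $S_{\tau_w}\le0$. The intact counters in $(\tau_w,w]$ therefore have total score at least $S_w$. It follows that X is reported whenever $S_w\ge\ln(1/\delta)$.

By the coupling, Markov's inequality and Lemma 4,

$$\Pr[S_w<\ln(1/\delta)]\le\delta^{-1/2}\big(\mathbb E_1e^{-z(N)/2}\big)^w\le\delta^{-1/2}e^{-\varepsilon^2\sigma W/8}.$$

This is at most δ when ε²σW ≥ 12 ln(1/δ). ∎
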